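# Sharp Lower Bounds for Design-Based Sensitivity Analysis with Seminorm Balance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kline and Masten (2026) bound the average treatment effect by assuming approximate balance in means and calibrating that assumption with the design. They leave open how much the bounds depend on the measure of balance. We study all seminorms, including the Kolmogorov, Wasserstein and kernel distances. For bounded outcomes and uniform randomization with equal arms, we obtain three results. (1) On every dataset, every seminorm gives an interval of length at least of order $N^{-1/2}$, at any confidence level above one half. (2) When the observed outcome distributions converge and stay within the range of their limits, we find the best first-order value of each endpoint and a seminorm attaining it. (3) Asymptotically, no seminorm shortens their 95% interval by a factor above 2.29, while factors arbitrarily close to 2 occur. Result (2) extends to unequal arms for seminorms uniformly dominated by the marginal Kolmogorov distances.

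## 1 Introduction

Design-based sensitivity analysis (Kline and Masten 2026, henceforth KM) has two steps. The researcher first computes the identified set for the average treatment effect (ATE), assuming that potential outcomes are imbalanced across arms by at most $K$. She then chooses the smallest $K$ that has design probability at least $1-\alpha$ under every completion of the missing outcomes. The resulting interval has finite-sample coverage under arbitrary heterogeneity.

These intervals can be much wider than Neyman's. KM measure imbalance by differences in means, and their section 7.3 asks what other measures would deliver. There is reason to hope for a large gain. If the observed outcomes vary little, balance in entire distributions would force the missing outcomes to vary little too.

Our first contribution shows that no seminorm can produce such a gain. Let outcomes lie in $[0,1]$, let the arms be equal, and let $\alpha<1/2$. On every dataset, the length of the interval is at least an explicit hypergeometric quantity of order $N^{-1/2}$ (Theorem 1). This holds even if the seminorm involves the joint distribution of potential outcomes and is tailored to the dataset.

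Our second contribution is the sharp constant. Along convergent sequences of datasets, a one-dimensional minimization bounds how close each endpoint can come to the difference in means (Theorem 2). Balancing one winsorized mean attains this bound when outcomes stay within the range of their limits (Theorem 3). These results cover every seminorm under equal arms, and a regular class under unequal arms.

### 1.1 The Argument in a Small Experiment

Table 1 shows six units, with difference in means 0.2. The extreme completion makes ATE as large as possible. The hybrid completion keeps the extreme values for units 1 and 4. It arranges the other units in *twins*: a treated and a control unit with the same pair of potential outcomes.

| $i$ | $X_i$ | Observed $(Y_i(1),Y_i(0))$ | Extreme | Hybrid |
|---|---|---|---|---|
| 1 | 1 | (0.3, ?) | (0.3, 0) | (0.3, 0) |
| 2 | 1 | (0.5, ?) | (0.5, 0) | (0.5, 0.1) |
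| 3 | 1 | (0.4, ?) | (0.4, 0) | (0.4, 0.3) |
| 4 | 0 | (?, 0.2) | (1, 0.2) | (1, 0.2) |
| 5 | 0 | (?, 0.1) | (1, 0.1) | (0.5, 0.1) |
| 6 | 0 | (?, 0.3) | (1, 0.3) | (0.4, 0.3) |

*Table 1: A dataset and two completions.*

At the 90% level, at least 18 of the 20 assignments must count as balanced for the extreme completion. Six disjoint pairs of assignments differ only by exchanging units 1 and 4, so both members of some pair are balanced. Half the difference of their imbalances is exactly the realized imbalance of the hybrid, because twins cancel. By the triangle inequality, the hybrid is balanced too. Its ATE, 0.35, therefore belongs to the identified set under every seminorm.

In larger experiments, this argument transfers order $\sqrt N$ units from any completion into the identified set.

### 1.2 Related Literature

Aronow et al. (2025) and Ding (2025) discuss finite-sample ATE intervals based on Hoeffding's inequality. Sandoval et al. (2026) improve their dependence on the treated fraction and prove a matching rate lower bound. Freidling (2026) constructs variance-adaptive intervals. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study minimax estimation risk, and Shekhar and Ramdas (2026) give population-dependent lower bounds for sampling without replacement.

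The lower bounds in this literature describe the information in the data. Ours describe a class of methods. They hold on every dataset, including those where other valid intervals are far shorter. Kallus (2018) uses norms to measure balance in observed covariates when choosing a design.

Our proofs borrow three ideas. Halving the difference of two balanced sign vectors is the partial coloring device of Beck (1981). Averaging over random chains is due to Lubell (1966), and our use of it parallels Erdős's (1945) treatment of the Littlewood–Offord problem. Finally, it is classical that a closed symmetric convex set of standard Gaussian measure $1-\alpha$ contains the centered ball of radius $\Phi^{-1}(1-\alpha/2)$. Our argument for regular seminorms adapts this fact. Arbitrary seminorms need a discrete substitute (Lemma 2), because rounding a fractional population need not preserve balance.

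## 2 Identification and Calibration with a General Metric

A population $P$ lists the pairs $\mathbf y_i=(Y_i(1),Y_i(0))$ for $i=1,\dots,N$. We observe an assignment $X\in\{0,1\}^N$ and the outcomes $Y_i=Y_i(X_i)$. We maintain two assumptions from KM, with the outcome range normalized.

**Assumption 1** (Bounded outcomes). Each $\mathbf y_i$ lies in $[0,1]^2$.

**Assumption 2** (Random assignment). $X$ is a realization of $X^{\rm new}$, which is uniform over assignments with $N_1\ge1$ treated and $N_0\ge1$ control units.

A *completion* is a population that satisfies Assumption 1 and agrees with the data. The *imbalance* of an assignment $x$ is the signed measure
$$\mu(P,x)=\frac1{N_1}\sum_{i:x_i=1}\delta_{\mathbf y_i}-\frac1{N_0}\sum_{i:x_i=0}\delta_{\mathbf y_i}.$$

**Definition 1.** A *balance metric* is a seminorm $\|\cdot\|$ on the finitely supported signed measures on $[0,1]^2$ with total mass zero.

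KM's mean balance is $\max\{|\int y_1\,d\mu|,|\int y_0\,d\mu|\}$. Their proposed alternative is $\|\mu\|_{\rm KS}$, the larger of the Kolmogorov norms of the two marginals of $\mu$. Total variation, Wasserstein-1 and kernel distances are also balance metrics. Studentized differences are not.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Let $q(P)$ be the smallest $K$ with $\mathbb P(\|\mu(P,X^{\rm new})\|\le K)\ge1-\alpha$. KM's calibration can be written as
$$K(\alpha)=\sup\{q(P):P\text{ is a completion}\}\in[0,\infty].$$
Call $x$ *balanced for $P$* if $\|\mu(P,x)\|\le K(\alpha)$. For every completion, the balanced assignments have probability at least $1-\alpha$.

Let $\tau(P)$ denote ATE. The identified set consists of the values $\tau(P)$ over completions for which $X$ is balanced. Write $L$ and $U$ for its infimum and supremum. For any metric fixed in advance, $[L,U]$ has coverage at least $1-\alpha$, because the true population is always a completion. This is the argument of KM's Theorem 3.

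Let $\hat\tau$ be the difference in observed means. Direct calculation gives the standard identity
$$\tau(P)-\hat\tau=-\int w\,d\mu(P,X),\qquad w(y_1,y_0)=\frac{N_0y_1+N_1y_0}{N}.\tag{1}$$
We write $w_i=w(\mathbf y_i)$.

## 3 The Limits of Design-Based Sensitivity Analysis

### 3.1 A Bound for Every Dataset

Suppose $N_1=N_0=n$, and let $H$ have the distribution $\mathbb P(H=j)=\binom nj^2/\binom{2n}n$. Let $\ell(\alpha)$ be the smallest integer $\ell\ge0$ such that $\mathbb P(j\le H\le j+\ell)\ge1-\alpha$ for some $j$. The normal approximation gives $\ell(\alpha)/n\sim z/\sqrt N$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $N_1=N_0=n$. Fix any dataset and any balance metric.

1. For every completion $P$, there is a completion $P'$ for which $X$ is balanced and which consists of at least $\ell(\alpha)$ units of each arm with their values from $P$, together with twins.
2. If $\alpha<1/2$, then $U-L\ge\ell(2\alpha)/n$.

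For example, with $N=10$ every 95% interval has length at least 0.6. Manski's (1990) bounds, which make no balance assumption, have length 1.

### 3.2 The Sharp Constant

We now fix a sequence of datasets with $N\to\infty$. All limits below are deterministic.

**Assumption 3** (Convergent data). For $x\in\{0,1\}$, $N_x/N\to\rho_x\in(0,1)$, and the empirical distribution $\hat F_x$ of outcomes in arm $x$ converges weakly to $F_x$.

Let $a_x$ and $b_x$ be the endpoints of the support of $F_x$. For closed intervals $I_1,I_0\subseteq[0,1]$, define
$$\sigma^2(I_1,I_0)=\frac1{\rho_1\rho_0}\min_{c\in\mathbb R}\sum_{x=0}^1\rho_x\int\max_{m\in I_{1-x}}(\rho_{1-x}y+\rho_xm-c)^2\,dF_x(y).\tag{2}$$
Here $I_x$ is the range allowed for missing values of $Y(x)$. Put
$$\sigma_+=\sigma([a_1,1],[0,b_0]),\qquad\sigma_-=\sigma([0,b_1],[a_0,1]),\qquad\sigma_*=\sigma([0,1],[0,1]).$$

Unequal arms cannot be divided into twins, so there we restrict the metric.

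**Definition 2.** A sequence of metrics is *regular* if $D_N=\sup_{\mathbf y,\mathbf y'}\|\delta_{\mathbf y}-\delta_{\mathbf y'}\|_N$ is finite and $\|\mu\|_N\le CD_N\|\mu\|_{\rm KS}$, with $C$ independent of $N$ and $\mu$.

Both of KM's metrics are regular, as is the larger of the two marginal Wasserstein-1 distances.

**Theorem 2.** Suppose Assumptions 1–3 hold. Consider any sequence of balance metrics, possibly depending on the data. Suppose that either (i) $N_1=N_0$, or (ii) the sequence is regular. Then
$$\liminf\sqrt N\,(U-\hat\tau)\ge z\sigma_+,\qquad\liminf\sqrt N\,(\hat\tau-L)\ge z\sigma_-.$$

Neither constant can be increased.

**Theorem 3.** Suppose Assumptions 1–3 hold, and all outcomes in arm $x$ lie in $[a_x,b_x]$. Let
$$f_+=\frac{N_0\max\{y_1,a_1\}+N_1\min\{y_0,b_0\}}N,\qquad f_-=\frac{N_0\min\{y_1,b_1\}+N_1\max\{y_0,a_0\}}N.$$
Each of the following sequences of metrics is regular.

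1. Under $|\int f_+\,d\mu|$, we have $\sqrt N(U-\hat\tau)\to z\sigma_+$.
2. Under $|\int f_-\,d\mu|$, we have $\sqrt N(\hat\tau-L)\to z\sigma_-$.
3. Under $|\int w\,d\mu|$, both scaled distances have limit superior at most $z\sigma_*$.

If both supports contain 0 and 1, then $\sigma_+=\sigma_-=\sigma_*$. Balancing the mean of $w$, which needs no knowledge of the outcomes, then attains both bounds. We do not claim that one metric attains both in general.

### 3.3 How Much Can Mean Balance Be Improved?

**Corollary 1.** Under the conditions of Theorem 2, $\liminf\sqrt N(U-L)\ge z$. If $N_1=N_0$ and $[L_{\rm KM},U_{\rm KM}]$ is the mean balance interval, then
$$\limsup\frac{U_{\rm KM}-L_{\rm KM}}{U-L}\le\frac{2\Phi^{-1}(1-\alpha/4)}{z}.\tag{3}$$
With equal arms, there are data and metrics for which $\sqrt N(U-L)\to z$, and the right side of (3) cannot be replaced by any number below 2.

At the 95% level, the largest asymptotic gain from changing the metric is thus a factor between 2 and 2.29.

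## 4 Numerical Illustration

Table 2 evaluates these formulas for equal arms, $\alpha=0.05$ and $F_1=F_0=F$. In these examples $\sigma_+=\sigma_-$. The last three columns are limiting lengths multiplied by $\sqrt N$, namely $4z\,{\rm sd}(F)$, $2z\sigma_+$ and $2z\sigma_*$.

| $F$ | $\sigma_+^2$ | Neyman | Lower bound, all metrics | Upper bound, balancing $w$ |
|---|---|---|---|---|
| Point mass | $1/4$ | 0 | 1.96 | 1.96 |
| Uniform on $[0.45,0.55]$ | $1/4+1/1200$ | 0.23 | 1.96 | 2.06 |
| Bernoulli(0.01) | $0.27$ | 0.78 | 2.04 | 2.04 |
| Uniform on $[0,1]$ | $7/12$ | 2.26 | 2.99 | 2.99 |

*Table 2: Scaled lengths of 95% intervals.*

The cost relative to Neyman's interval is moderate when outcomes fill their range. It is unbounded as they become concentrated.

## 5 Further Extensions

### 5.1 Other Parameters

Part 1 of Theorem 1 does not refer to ATE. With equal arms, it shows that every metric admits a population in which at least $\ell(\alpha)$ units have $Y_i(1)=1$. Hence the upper bound on any quantile of $Y(1)$ at a level above $1-\ell(\alpha)/N$ is the trivial value 1, whatever the data.

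### 5.2 The Role of Calibration

The lower bounds arise because $K(\alpha)$ protects against completions that the balance assumption itself excludes. Test inversion, as in Rigdon and Hudgens (2015), suggests discarding them first. With $\sup\emptyset=0$, define
$$K^\circ=\sup\{q(P):P\text{ is a completion and }\|\mu(P,X)\|\le q(P)\}.$$

**Proposition 1.** Suppose Assumptions 1 and 2 hold. For any metric fixed in advance, the identified set at $K^\circ$ has coverage at least $1-\alpha$. With equal arms, mean balance and all observed outcomes zero, its length is at most $16/(\alpha N)$.

On this dataset, changing the calibration gains a factor of order $\sqrt N$. Changing the metric gains at most a constant.

## 6 Conclusion

With bounded outcomes and equal arms, the choice of seminorm can improve KM's interval by only a bounded factor asymptotically. Formula (2) gives the best value of each endpoint under the conditions of Theorem 3. Larger gains require a different calibration, a criterion that is not a seminorm, or further assumptions. We have not determined the best total length for general supports, or the optimum over irregular metrics with unequal arms.

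## Appendix A: Lemmas

For assignments $x$ and $x'$, write $A=\{i:x_i=1,x_i'=0\}$ and $B=\{i:x_i=0,x_i'=1\}$. These sets have equal size. "Treated" and "control" always refer to the realized assignment $X$.

**Lemma 1** (Transfer). Let $N_1=N_0=n$, and let $x,x'$ be balanced for a completion $P$. Suppose the units in $A\cup B$ can be given distinct *hosts* as follows:

- the host of $i\in A$ is a treated unit whose observed outcome equals $Y_i(1)$;
- the host of $i\in B$ is a control unit whose observed outcome equals $Y_i(0)$.

Form $P'$ by giving $\mathbf y_i$ to the host of $i$ and making the remaining units twins. Then $P'$ is a completion, $X$ is balanced for $P'$, and
$$\tau(P')-\hat\tau=\frac1n\Big(\sum_{i\in B}w_i-\sum_{i\in A}w_i\Big).$$

*Proof.* Equally many treated and control units are not hosts. Match them, and give both members of a pair the treated member's outcome as $Y(1)$ and the control member's outcome as $Y(0)$. The result agrees with the data. Twins cancel, so
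$$\mu(P',X)=\frac1n\Big(\sum_{i\in A}\delta_{\mathbf y_i}-\sum_{i\in B}\delta_{\mathbf y_i}\Big)=\frac{\mu(P,x)-\mu(P,x')}2.$$
Apply the triangle inequality and (1). ∎

**Lemma 2** (Sparse differences). Fix $z'\in(0,z)$ and a nonzero $v\in\mathbb Z^R$ with $\sum_kv_k=0$. Let $|v|$ be its Euclidean norm. Suppose $N_1=N_0$ and all but at most $R$ units are arranged in an $M\times R$ array.

For all large $N$, every set $\mathcal G$ of assignments with probability at least $1-\alpha$ contains $x,x'$ with these properties, for some $\kappa\ge z'\sqrt M/|v|$:

- they differ only within the array, and in at most one unit of each row;
- they differ in exactly $\kappa|v_k|$ units of column $k$, which belong to $B$ if $v_k>0$ and to $A$ if $v_k<0$.

*Proof.* **1. Profiles.** Code the assignment within a row as a state $\xi\in\{-1,1\}^R$, with $\xi_k=2x_i-1$ for its unit $i$ in column $k$. The *profile* of an assignment records the number $m_\xi$ of rows in each state, together with the assignment outside the array. The probability of a profile is proportional to $1/\prod_\xi m_\xi!$.

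Call a profile *typical* if $|m_\xi-2^{-R}M|\le M^{2/3}$ for all $\xi$. The joint distribution of the states of two rows is within $O(1/N)$ of uniform. Thus $m_\xi$ has mean $2^{-R}M+O(1)$ and variance $O(M)$, and typical profiles have total probability $1-o(1)$.

Let $d_\xi=\langle\xi,v\rangle$. Then
$$\sum_\xi d_\xi=0,\qquad\sum_\xi d_\xi\langle\xi,\mathbf 1\rangle=0,\qquad\sum_\xi d_\xi^2=2^R|v|^2.$$
Adding $d$ to the counts therefore gives another profile, provided they remain nonnegative. The profiles split into *lines* $\{m+jd\}$, with the assignment outside the array fixed. The typical profiles on a line are consecutive, and there are $O(M^{2/3})$ of them.

**2. Chains.** On each line with a typical profile, start from an assignment with the first typical profile. Define one step as follows. For every pair $(\xi,k)$ with $\xi_kv_k<0$, choose $|v_k|$ previously unused rows in state $\xi$ and flip their $k$th entry.

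A step adds $d$ to the counts and flips $2^{R-1}|v_k|$ entries of column $k$. Reaching the last typical profile uses $O(M^{2/3})$ rows, so enough unused rows are available. This produces a chain of assignments. After a uniformly random permutation of the rows, each member of the chain is uniform given its profile.

Put $\varsigma=\sqrt M/(2^R|v|)$ and $h=\lceil z'\varsigma\rceil$. Suppose some permuted chain has two members of $\mathcal G$ more than $2h$ steps apart. Take the earlier as $x$, the later as $x'$, and $\kappa$ equal to $2^{R-1}$ times their distance. This proves the lemma.

Suppose no such chain exists, and average over row permutations. On each line, the probability of $\mathcal G$ within typical profiles is then at most the largest probability of a window $\{m+jd:|j|\le h\}$ with typical center $m$.

**3. Windows.** Fix $T>z'$. For $a=O(\sqrt M)$ and typical $m$,
$$\log\frac{(m_\xi+a)!}{m_\xi!}=a\log m_\xi+\frac{a^2}{2m_\xi}+O(M^{-1/2}).$$
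Hence, uniformly over typical $m$ and $|j|\le T\varsigma$,
$$\frac{\mathbb P(m+jd)}{\mathbb P(m)}=(1+o(1))\,e^{\beta j-j^2/(2\varsigma^2)},\qquad\beta=-\sum_\xi d_\xi\log m_\xi.$$
Pairing $j$ with $-j$ replaces $e^{\beta j}$ by $\cosh(\beta j)$, which is nondecreasing in $|j|$. So the share of $\{|j|\le h\}$ within $\{|j|\le T\varsigma\}$ is largest at $\beta=0$, up to a factor $1+o(1)$. Summing over lines gives
$$\mathbb P(\mathcal G)\le\frac{2\Phi(z')-1}{2\Phi(T)-1}+o(1).$$
For large $T$ and $N$ this is below $1-\alpha$, a contradiction. ∎

**Lemma 3.** Suppose $N_x/N\to\rho_x\in(0,1)$. Uniformly over populations and functions with $|f|\le1$, the $1-\alpha$ quantile of $|\int f\,d\mu(P,X^{\rm new})|$ equals
$$\frac{z\,{\rm sd}(f)+o(1)}{\sqrt{N\rho_1\rho_0}},$$
where ${\rm sd}(f)$ is the population standard deviation of the values $f(\mathbf y_i)$.

*Proof.* The integral has mean zero and variance $N^2{\rm sd}(f)^2/((N-1)N_1N_0)$. It suffices to consider sequences along which ${\rm sd}(f)$ converges. If the limit is zero, use Chebyshev's inequality. Otherwise use Hájek's (1960) theorem: the standardized sample mean is asymptotically normal when the sampling fraction has an interior limit and $\max_i(f(\mathbf y_i)-\bar f)^2/(N{\rm sd}(f)^2)\to0$. ∎

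## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** Order each arm uniformly at random. Let $x^j$ be obtained from $X$ by exchanging the first $j$ units of each arm. If $H$ is independent of the orderings, $x^H$ is a uniform assignment. Hence, for some orderings, the set
$$\{j:x^j\text{ is balanced for }P\}$$
has $H$-probability at least $1-\alpha$. Its smallest and largest elements $j,j'$ satisfy $j'-j\ge\ell(\alpha)$.

Take $x=x^j$ and $x'=x^{j'}$. Then $A$ consists of $j'-j$ treated units and $B$ of $j'-j$ control units. Lemma 1, with each unit as its own host, proves part 1.

For part 2, let $P^+$ set each missing $Y(1)$ to 1 and each missing $Y(0)$ to 0. Let $P^-$ do the reverse. The assignments balanced for both have probability at least $1-2\alpha$. The same argument gives sets with $|A|=|B|\ge\ell(2\alpha)$ that work for both completions. By Lemma 1, the two resulting ATEs differ by $(|A|+|B|)/(2n)\ge\ell(2\alpha)/n$. ∎

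**Proof of Theorem 2.** Replacing outcomes by $1-Y$, and transforming the metric accordingly, exchanges the two claims. So we consider only $U$. Steps 1–4 assume $\sigma_+>0$, and step 5 treats $\sigma_+=0$.

**1. The optimal direction.** Let $I_1=[a_1,1]$ and $I_0=[0,b_0]$. Let $Q_x$ be the quantile function of $F_x$, extended by 0 at arguments $\le0$ and by 1 at arguments $\ge1$. Draw $x$ with probabilities $\rho_x$, and independently draw $u$ uniformly from $(0,1)$.

Let $e(x,u)$ and $r(x)$ be the midpoint and half-length of the interval $\rho_{1-x}Q_x(u)+\rho_xI_{1-x}$. The objective in (2) is $\mathbb E(|e-c|+r)^2$. Fix a minimizer $c$, and put
$$s={\rm sign}(e-c),\qquad\varphi=e-c+sr.$$
The one-sided derivatives at $c$ show that $\mathbb E\varphi\ge0$ if ties receive $s=1$, and $\mathbb E\varphi\le0$ if they receive $s=-1$. In each arm, the ties form an interval of values of $u$. Moving a cut point through these intervals gives a choice of $s\in\{-1,1\}$ with
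$$\mathbb E\varphi=0,\qquad s\varphi=|\varphi|,\qquad\mathbb E\varphi^2=\rho_1\rho_0\sigma_+^2.$$
The function $\varphi$ is bounded and nondecreasing in $u$.

**2. A completion.** Fix an integer $g\ge3$. Sort arm $x$ by outcome, and divide it into $g$ consecutive bins of size $M_x=\lfloor N_x/g\rfloor$. The fewer than $2g$ leftover units receive arbitrary missing values. For bin $k=(x,j)$, let $\pi_k=\rho_x/g$, and let $s_k,\varphi_k$ be the values of $s,\varphi$ at $(x,(j-\frac12)/g)$.

Define $P$ by filling in the unit at position $p$ of bin $k$ as follows. Positions are read modulo the size of the bin being copied.

- Treated, $s_k=-1$: set $Y(0)=0$.
- Treated, $s_k=1$: copy $Y(0)$ from position $p$ of the highest control bin.
- Control, $s_k=1$: set $Y(1)=1$.
- Control, $s_k=-1$: copy $Y(1)$ from position $p$ of the lowest treated bin.

Let
$$\omega_k=Q_x\big(\tfrac{j+1}g\big)-Q_x\big(\tfrac{j-2}g\big),\qquad\gamma=\max\big\{Q_1(\tfrac2g)-a_1,\ b_0-Q_0(1-\tfrac2g)\big\},$$
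and put $t_k=|\varphi_k|-\omega_k-\gamma$. By weak convergence, all outcomes in bin $k$ lie within $o(1)$ of $[Q_x(\frac{j-2}g),Q_x(\frac{j+1}g)]$. Therefore, uniformly over units $i$ in that bin,
$$s_k(w_i-c)\ge t_k-o(1).\tag{4}$$

For nonzero $v$ in the cone $\{v:\sum_k\pi_kv_k=0,\ s_kv_k\ge0\text{ for all }k\}$, let
$$|v|_\pi=\Big(\sum_k\pi_kv_k^2\Big)^{1/2},\qquad\Lambda(v)=\frac{\sum_k\pi_k|v_k|t_k}{|v|_\pi}.$$
Consider the vector with entries $v_k=\varphi_k^+/\sum_l\pi_l\varphi_l^+-\varphi_k^-/\sum_l\pi_l\varphi_l^-$, where superscripts denote positive and negative parts. It lies in the cone.

As $g\to\infty$, both denominators tend to $\mathbb E|\varphi|/2>0$ and $\sum_k\pi_k\varphi_k^2\to\mathbb E\varphi^2$, since these are Riemann sums. Also $\gamma\to0$ and $\sum_k\pi_k\omega_k^2\le3/g$. So for any small $\eta>0$ we can fix $g$ and $v$ with
$$\Lambda(v)>\sqrt{\rho_1\rho_0}\,(\sigma_+-\eta)>0.\tag{5}$$

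**3. Case (i).** Here $\pi_k=1/R$ with $R=2g$. Rational points are dense in the cone, and $\Lambda$ is continuous and scale invariant. We may therefore take $v$ to be integral.

Use the bins as columns and the positions as rows. Apply Lemma 2 to the assignments balanced for $P$. Units in $A$ have $s_k=-1$, and units in $B$ have $s_k=1$.

A treated unit in $A$ or a control unit in $B$ can host itself. Any other unit in $A\cup B$ can be hosted by the unit it copied. Every host lies in the same row as its guest, and each row has at most one guest. The hosts are therefore distinct.

Lemma 1, the equality $|A|=|B|$ and (4) give
$$U-\hat\tau\ge\frac{2\kappa}N\sum_k|v_k|(t_k-o(1))\ge\frac{2z'(\Lambda(v)-o(1))}{\sqrt N}.$$
Use (5), and let $z'\uparrow z$ and $\eta\downarrow0$.

**4. Case (ii).** Rescaling a metric does not change the interval, so assume $D_N=1$. If $D_N=0$, every completion is balanced and the norm estimates below are unnecessary. By the Hahn–Banach theorem, each measure $\nu$ has a *norming function* $f$, satisfying
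$$\int f\,d\nu=\|\nu\|,\qquad\Big|\int f\,d\mu\Big|\le\|\mu\|\text{ for all }\mu.$$
After subtracting a constant, $|f|\le1$.

We first show that
$$\liminf\sqrt N\,K(\alpha)>0.\tag{6}$$
Some points $\mathbf y,\mathbf y'$ differing in only one coordinate have $\|\delta_{\mathbf y}-\delta_{\mathbf y'}\|\ge1/3$. Take a norming function $f$ for this measure. The metric vanishes on measures with zero marginals. So switching that coordinate between its two values changes $f$ by at least $1/3$, whatever the other coordinate is.

Fill the missing values of that coordinate by independent fair choices between the two values. The expectation of ${\rm sd}(f)^2$ is at least $\min\{\rho_1,\rho_0\}/36-o(1)$. Some completion attains this bound, and Lemma 3 gives (6).

Now let $\nu=\sum_k\pi_kv_kG_k$, where $G_k$ is the empirical distribution of the pairs $\mathbf y_i$ in bin $k$ under $P$. This measure has total mass zero. Let $f$ be a norming function for $\nu$, with bin means $\bar f_k$. By Cauchy–Schwarz,
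$$\|\nu\|=\sum_k\pi_kv_k(\bar f_k-\bar f)\le|v|_\pi({\rm sd}(f)+o(1)).$$
Put $\lambda=(1-\eta)z/(|v|_\pi\sqrt{N\rho_1\rho_0})$. Since $K(\alpha)\ge q(P)$, Lemma 3 gives
$$\lambda\|\nu\|\le(1-\eta)K(\alpha)+o(N^{-1/2}).\tag{7}$$

Let $\nu_1,\nu_0$ be the marginals of $\nu$ for $Y(1),Y(0)$. Whenever $v_k<0$, the values of $Y(1)$ in bin $k$ are observed treated outcomes. Each treated unit is copied $O(1)$ times, so the negative part of $\nu_1$ is at most a constant multiple of $\hat F_1$. Likewise, the positive part of $\nu_0$ is at most a constant multiple of $\hat F_0$. Hence $\hat F_1+\lambda\nu_1$ and $\hat F_0-\lambda\nu_0$ are probability distributions for large $N$.

Use their equally spaced quantiles as the missing values of $Y(1)$ and $Y(0)$, respectively. The resulting completion $P'$ satisfies
$$\|\mu(P',X)+\lambda\nu\|_{\rm KS}=O(1/N).$$
By regularity, (6) and (7), $X$ is balanced for $P'$ when $N$ is large. By (1) and (4),
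$$U-\hat\tau\ge\lambda\int w\,d\nu-O(1/N)\ge\frac{(1-\eta)z\Lambda(v)-o(1)}{\sqrt{N\rho_1\rho_0}}.$$
Use (5) and let $\eta\downarrow0$.

**5. The case $\sigma_+=0$.** In case (i), a completion consisting of twins gives $U\ge\hat\tau$. In case (ii), the proof of (6) is unchanged, and the construction of $P'$ with $\nu=0$ gives $U\ge\hat\tau-O(1/N)$. ∎

**Proof of Theorem 3.** Each of $f_+,f_-,w$ is a sum of nondecreasing functions of the separate coordinates. Integration by parts gives regularity with $C=1$.

Consider $f_+$. In every completion, $f_+\le w$ on treated units and $f_+\ge w$ on control units. By (1),
$$\tau(P)-\hat\tau\le-\int f_+\,d\mu(P,X),$$
so $U-\hat\tau\le K(\alpha)$.

For a unit in arm $x$, we have $f_+(\mathbf y_i)=(N_{1-x}Y_i+N_xm_i)/N$ for some $m_i\in I_{1-x}$, where $I_1=[a_1,1]$ and $I_0=[0,b_0]$. Bound the variance by the mean square about the minimizer in (2). Weak convergence then gives ${\rm sd}(f_+)^2\le\rho_1\rho_0\sigma_+^2+o(1)$, uniformly over completions.

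Lemma 3 yields $\limsup\sqrt NK(\alpha)\le z\sigma_+$, and Theorem 2 supplies the matching lower bound. Part 2 is symmetric. Part 3 follows in the same way with $I_1=I_0=[0,1]$. ∎

**Proof of Corollary 1.** Let $\bar y_x$ be the mean of $F_x$. In (2), choose $m=0$ in the treated arm and $m=1$ in the control arm. Jensen's inequality gives $\sigma_+\ge\rho_0(1-\bar y_1)+\rho_1\bar y_0$. Symmetrically, $\sigma_-\ge\rho_0\bar y_1+\rho_1(1-\bar y_0)$. Thus $\sigma_++\sigma_-\ge1$, and Theorem 2 proves the first claim.

Now let the arms be equal. Under mean balance, (1) bounds the length by $2K(\alpha)$. Each potential outcome has standard deviation at most $1/2$. Lemma 3 at level $\alpha/2$ and a union bound give $\sqrt NK(\alpha)\le\Phi^{-1}(1-\alpha/4)+o(1)$. This proves (3).

Finally, let every observed outcome equal $\eta\in(0,1)$. Then $\sigma_*=1/2$, so balancing $w$ gives $\sqrt N(U-L)\to z$. Under mean balance, setting all missing values to 1 shows that $\sqrt NK(\alpha)\ge z(1-\eta)-o(1)$. Since $K(\alpha)\to0$, the outcome bounds eventually do not bind, and the mean balance interval is $\hat\tau\pm K(\alpha)$. The ratio in (3) is therefore at least $2(1-\eta)-o(1)$. ∎

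**Proof of Proposition 1.** For the true population $P$, the event $\|\mu(P,X^{\rm new})\|\le q(P)$ has probability at least $1-\alpha$. On that event $q(P)\le K^\circ$, so the identified set contains $\tau(P)$.

Now suppose the arms have size $n$ and all observed outcomes are zero. For a completion $P$, let $S=\max_x\sum_iY_i(x)$. Its realized mean imbalance is $S/n$. Under reassignment, each difference in means has variance at most $2S/n^2$. Chebyshev's inequality and a union bound give $q(P)\le2\sqrt{S/\alpha}/n$.

If $S/n\le q(P)$, it follows that $S\le4/\alpha$, and hence $q(P)\le4/(\alpha n)$. By (1), the length is at most $2K^\circ\le16/(\alpha N)$. ∎
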